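# Polynomial Automorphisms of the Moment Cone and the Cone of Positive Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bilinear optimality constraints of a proper cone are the infinitesimal form of its linear automorphisms. The cone $\mathcal P_{2n+1}$ of positive polynomials and the closed moment cone $\bar{\mathcal M}_{2n+1}$ have only four independent ones, but Rudolf, Noyan and Alizadeh also found cubic constraints. We ask which symmetries these generate. One of them integrates to a polynomial automorphism of $\bar{\mathcal M}_{2n+1}$, and we show that this map and the linear automorphisms generate a group that is transitive on the interior. In fact, two finite sequences of distinct points of the cone are equivalent exactly when their Hankel matrices have equal ranks and proportional determinants. We then prove that polynomial automorphisms are transitive on the interior of the dual of the sum-of-squares cone of any finite system of analytic functions on a connected domain. For moment cones of forms in several variables they are transitive only in Hilbert's three cases. For nonnegative forms and sums of squares of degree at least four they have the same orbits as the linear automorphisms, and over a finite interval they are all linear. An Appendix treats the Koecher cones with rational exponent.

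## Introduction

This paper is about nonlinear symmetries of the cone $\mathcal P_{2n+1}$ of nonnegative univariate polynomials of degree at most $2n$ and of its dual, the closed moment cone $\bar{\mathcal M}_{2n+1}$. We also consider their analogues in several variables and over an interval.

Symmetries are closely tied to complementarity. For a proper cone $\mathcal K$ let
$$C(\mathcal K)=\{(\mathbf x,\mathbf s)\in\mathcal K\times\mathcal K^*:\ \mathbf x^T\mathbf s=0\}.$$
If the flow of a vector field $X$ preserves $\mathcal K$, then $\mathbf s^TX(\mathbf x)=0$ on $C(\mathcal K)$, because the functional $\mathbf s$ is minimal at $\mathbf x$ along the trajectory through $\mathbf x$. Every bilinear optimality constraint comes from a linear field in this way (Gowda and Tao [8]). Rudolf, Noyan and Alizadeh [18] proved that $\mathcal P_{2n+1}$ has exactly four independent bilinear constraints (see also [19]). Hence for $n\ge2$ neither this cone nor its dual is homogeneous: linear automorphisms are not transitive on the interior. The same report exhibits $2n+3$ cubic constraints. These are linear in the polynomial and quadratic in the moments, so each is a quadratic vector field on the moment cone.

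This suggests a question: do the cubic constraints supply the missing symmetries? Call a cone *polynomially homogeneous* if its polynomial automorphisms are transitive on its interior. We show that $\bar{\mathcal M}_{2n+1}$ is polynomially homogeneous for every $n\geq1$, that one nonlinear generator suffices, and that the rank and the determinant of the Hankel matrix classify all finite configurations of points. In contrast, $\mathcal P_{2n+1}$ is not polynomially homogeneous for $n\ge2$. So Vinberg's theorem that the dual of a homogeneous cone is homogeneous [21] has no polynomial analogue.

We also settle the question for the four standard cones attached to forms of degree $2n$ in $m\ge2$ variables. The dual of the cone of sums of squares is always polynomially homogeneous. The moment cone is polynomially homogeneous if and only if every nonnegative form is a sum of squares. The cones of nonnegative forms and of sums of squares never are when $n\ge2$. These results are geometric, and we make no algorithmic claims, since nonlinear automorphisms do not preserve the linear constraints of a conic program.

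Earlier work on automorphisms of such cones, for example [8] and [10], concerns linear maps, and to our knowledge polynomial homogeneity has not been studied. Our nonlinear generator is known in combinatorics as the invert transform. Layman [13] showed that it preserves all leading Hankel minors, and French [6] classified the polynomial transformations of sequences with that property. Such maps fix $n+1$ independent functions, so on their own they are far from transitive.

The closest results are in complex affine geometry. Arzhantsev et al. [2] showed that rank and determinant classify finite collections of unstructured matrices. The transitivity results of [15] cover Hankel matrices of rank two, and [3] obtains multiple transitivity from finitely many flows on certain toric varieties. From this literature we borrow the device of multiplying a field by its first integrals, the type of field used in Section 3 (see [12]), and the method of Kaliman and Kutzschebauch [11] used for Theorem 3. For binary forms of degree above four with simple roots, Theorem 5 is essentially a case of a theorem of Lin [14].

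Section 1 contains definitions and basic tools. Section 2 proves the main results on $\bar{\mathcal M}_{2n+1}$, and Section 3 turns to several variables. Sections 4 and 5 give the rigidity results for positive polynomials and for finite intervals. The Appendix treats a family of three-dimensional cones.

### Notation

The derivative of a map $g$ is $g'$, and $\partial_{\mathbf e}$ is the derivative in direction $\mathbf e$. The bracket of vector fields is $[X,Y]=Y'X-X'Y$. Linear spans are written $\langle\cdot\rangle$.

The space of real forms of degree $k$ in $m\geq 2$ variables is $F_{m,k}$, and $\delta_x$ is the functional $p\mapsto p(x)$. A *substitution* is a map $p\mapsto p\circ A$ with $A\in GL_m(\mathbb R)$, or its adjoint $(A\mathbf c)(p)=\mathbf c(p\circ A)$.

A binary form $p(x,y)$ is identified with the polynomial $p(t)=p(t,1)$. A vector $\mathbf c=(c_0,\dots,c_{2n})$ is identified with the functional $t^k\mapsto c_k$. Throughout, $n\ge1$.

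## 1 Polynomial Automorphisms and Moment Cones

### 1.1 The Linear Part and the Boundary

**Definition 1** *A polynomial automorphism of a proper cone $\mathcal K\subset\mathbb R^d$ is a polynomial bijection $g$ of $\mathbb R^d$ with polynomial inverse such that $g(\mathcal K)=\mathcal K$. These maps form the group $\operatorname{PAut}(\mathcal K)$. The linear ones form $\operatorname{Aut}(\mathcal K)$, and those with $g(0)=0$ and $g'(0)=I$ form $\operatorname{PAut}_1(\mathcal K)$.*

If $\mathcal K$ is semialgebraic, the ideal of polynomials vanishing on $\partial\mathcal K$ is generated by a product of distinct irreducible forms [20]. We call these forms the *boundary polynomials* of $\mathcal K$. An irreducible polynomial that vanishes on a $(d-1)$-dimensional piece of $\partial\mathcal K$ is one of them, up to a constant factor.

**Proposition 1** *Let $\mathcal K$ be a proper semialgebraic cone and $g\in\operatorname{PAut}(\mathcal K)$.*

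1. *We have $g(0)=0$ and $g'(0)\in\operatorname{Aut}(\mathcal K)$. Thus $g$ is the product of a linear automorphism and an element of $\operatorname{PAut}_1(\mathcal K)$.*
2. *Composition with $g$ permutes the boundary polynomials up to constant factors.*
3. *If $g\in\operatorname{PAut}_1(\mathcal K)$, then $g_\tau(\mathbf x)=g(\tau\mathbf x)/\tau$ and its inverse are polynomial in $(\tau,\mathbf x)$, with $g_0=\mathrm{id}$ and $g_1=g$. Every boundary polynomial $f$ satisfies $f\circ g_\tau=f$ for all $\tau\in\mathbb C$.*

**Proof:** The derivative $g'(\mathbf x)$ maps the tangent cone of $\mathcal K$ at $\mathbf x$ onto the tangent cone at $g(\mathbf x)$. At $\mathbf x\ne0$ the tangent cone contains the line $\mathbb R\mathbf x$, while at $0$ it is the pointed cone $\mathcal K$. This proves the first claim. The second holds because composition with $g$ is a ring automorphism preserving the ideal of $\partial\mathcal K$.

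For the third, the inverse of $g_\tau$ is $(g^{-1})_\tau$. The polynomial $f\circ g$ is homogeneous by the second claim, and its lowest-order part is $f$. Hence $f\circ g=f$, and homogeneity gives $f\circ g_\tau=f$. ■

Our transitivity theorems use the following criterion.

**Lemma 1** *Let $\mathcal F$ be a family of complete smooth vector fields on $\mathbb R^d$, generating a Lie algebra $\mathfrak g$. Let $S_1,\dots,S_k$ be connected, injectively immersed submanifolds of dimension at least two, any two equal or disjoint, to which these fields are tangent. Suppose that at any distinct points $\mathbf x_i\in S_i$ an element of $\mathfrak g$ can take arbitrary prescribed values in the tangent spaces $T_{\mathbf x_i}S_i$. Then the flows of $\mathcal F$ generate a group that is transitive on such tuples $(\mathbf x_1,\dots,\mathbf x_k)$.*

**Proof:** The tuples form a connected manifold, since the diagonals removed from $S_1\times\dots\times S_k$ have codimension at least two. Acting diagonally, $\mathfrak g$ spans all its tangent spaces. By the Rashevskii–Chow theorem ([1], Ch. 5), any two tuples are joined by finitely many arcs of trajectories of fields in $\mathcal F$. ■

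### 1.2 The Cones

**Definition 2** *Let $U\subset\mathbb R^m$ be open and connected. Let $\mathbf v:U\to\mathbb R^N$, $N\ge2$, be real analytic with linearly independent components, and let $L$ be the span of the matrices $\mathbf v(x)\mathbf v(x)^T$. The pseudo-moment cone of $\mathbf v$ is*
$$\mathcal S(\mathbf v)=\{H\in L:\ H\succeq0\}.$$
*We write $D$ for the restriction of the determinant to $L$.*

This is a proper cone in $L$, and its interior consists of its positive definite elements. It is dual to the cone of sums of squares of linear combinations of the $v_i$ (see Nesterov [16]). Since $v_1/v_2$ is not constant, $v_1^2,v_1v_2,v_2^2$ are independent, so $\dim L\ge3$. Radial projection identifies each level set of $D$ in the interior with an open convex set. These level sets are therefore connected and of dimension at least two.

**Proposition 2** *The form $D$ is irreducible, and is the only boundary polynomial of $\mathcal S(\mathbf v)$.*

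**Proof:** Let $D=D_1D_2$. The determinant has degree at most one in the direction $P(x)=\mathbf v(x)\mathbf v(x)^T$. So for each $x$ one of the polynomials $\partial_{P(x)}D_1$, $\partial_{P(x)}D_2$ is zero. By analyticity the same one is zero for all $x$. As the $P(x)$ span $L$, the corresponding factor is constant. The second claim follows because $D$ vanishes on the boundary. ■

Let $\Sigma_{m,2n}\subseteq\mathcal P_{m,2n}\subset F_{m,2n}$ be the cones of sums of squares and of nonnegative forms. The moment cone $\mathcal M_{m,2n}=\mathcal P_{m,2n}^*$ is generated by the $\delta_x$. It is contained in $\Sigma^*_{m,2n}$, which is the pseudo-moment cone of the monomials of degree $n$. By Hilbert's theorem the inclusions are equalities if and only if $m=2$, $n=1$ or $(m,n)=(3,2)$ (see [17]). In particular $\mathcal P_{2n+1}=\mathcal P_{2,2n}$ and
$$\bar{\mathcal M}_{2n+1}=\{\mathbf c:\ H(\mathbf c)\succeq0\},\qquad H(\mathbf c)=(c_{i+j})_{i,j=0}^n,\qquad D(\mathbf c)=\det H(\mathbf c).$$

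The discriminant is the irreducible polynomial vanishing on the singular complex forms. Its zero set is the projective dual of the Veronese variety, which consists of the lines spanned by the $\delta_x$ [7].

**Proposition 3** *Let $\mathcal K$ be $\mathcal P_{m,2n}$ or $\Sigma_{m,2n}$. The discriminant is a boundary polynomial of $\mathcal K$, and the substitutions have finite index in $\operatorname{Aut}(\mathcal K)$. All linear automorphisms of $\mathcal P_{m,2n}$ and $\mathcal M_{m,2n}$ are substitutions.*

**Proof:** For real $x\neq0$, the forms singular at $x$ are spanned by the squares vanishing at $x$, and sums of these squares lie in $\partial\mathcal K$. A polynomial vanishing on $\partial\mathcal K$ thus vanishes on all forms with a real singular point. These are Zariski dense among the singular forms, which proves the first claim. Every form in $\partial\mathcal P_{m,2n}$ is singular, so this cone has no other boundary polynomial.

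By Proposition 1, a subgroup of finite index in $\operatorname{Aut}(\mathcal K)$ preserves the discriminant hypersurface, and for $\mathcal P_{m,2n}$ the whole group does. The adjoint of an element of this subgroup induces a real automorphism of the Veronese variety, that is, of $\mathbb P^{m-1}$. The element is therefore a scalar multiple of a substitution. The scalar is positive and can be absorbed. ■

## 2 Main Results

Write $c(z)=\sum_k c_kz^k$, computed modulo $z^{2n+1}$. The cubic constraint $B^{(-1)}$ of [18] states that $\sum_{i,j}p_{i+j+1}c_ic_j=0$ on $C(\mathcal P_{2n+1})$. It has the form $\mathbf p^TX(\mathbf c)=0$, where the field $X$ and its flow are
$$X(\mathbf c)=z\,c(z)^2,\qquad \Phi_s(\mathbf c)=\frac{c(z)}{1-sz\,c(z)}=\sum_{k=0}^{2n}s^kz^kc(z)^{k+1}.\tag{1}$$
The map $\Phi_s$ is polynomial, with inverse $\Phi_{-s}$. The following is a form of Layman's observation [13].

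**Proposition 4** *The map $\Phi_s$ is a polynomial automorphism of $\bar{\mathcal M}_{2n+1}$ and preserves $D$.*

**Proof:** For a power series $c$ put $a(z)=zc(z)$. Then $\sum_{i,j}c_{i+j}z^iw^j=(a(z)-a(w))/(z-w)$. The map $\Phi_s$ replaces $a$ by $a/(1-sa)$, which divides this series by $(1-sa(z))(1-sa(w))$. Hence $H(\Phi_s(\mathbf c))=WH(\mathbf c)W^T$, where $W$ is the unit lower triangular Toeplitz matrix of $1/(1-sa)$. ■

Substitutions in $SL_2(\mathbb R)$ also preserve $D$, and we now conjugate $X$ by them. For a nonzero linear form $\ell$ on $\mathbb R^2$, define the field $X_\ell$ by
$$\mathbf p^TX_\ell(\mathbf c)=(\mathbf c\otimes\mathbf c)\left[\frac{\ell(u)\ell(v)^{2n+1}p(u)-\ell(v)\ell(u)^{2n+1}p(v)}{\det(u,v)}\right].$$
The bracket is a form of degree $2n$ in each of $u,v\in\mathbb R^2$, and $\mathbf c$ is applied in each of them. For $\ell=y$, $u=(s,1)$ and $v=(t,1)$ it equals $(p(s)-p(t))/(s-t)$, so $X_y=X$. For $A\in SL_2(\mathbb R)$ we have $A^{-1}X_\ell(A\mathbf c)=X_{\ell\circ A}(\mathbf c)$. Thus the $X_\ell$ are exactly the conjugates of $X$.

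For $\phi=\ell^{2n+2}$, Euler's identity gives $\ell(u)\ell(v)^{2n+1}=\phi(t)+(s-t)\phi'(t)/(2n+2)$. So $X_\ell=X^\phi$, where for any $\phi\in F_{2,2n+2}$ we set
$$\mathbf p^TX^\phi(\mathbf c)=(\mathbf c\otimes\mathbf c)\left[\frac{\phi(t)p(s)-\phi(s)p(t)}{s-t}+\frac{\phi'(t)p(s)+\phi'(s)p(t)}{2n+2}\right].\tag{2}$$
This is linear in $\phi$. The powers $\ell^{2n+2}$ span $F_{2,2n+2}$ even if finitely many directions of $\ell$ are excluded, so the corresponding $X_\ell$ span all the fields $X^\phi$. Let $\mathfrak g$ be the Lie algebra generated by the $X_\ell$.

**Proposition 5** *For every nonzero linear form $\ell$ and every univariate polynomial $h$, the field $h(\mathbf c(\ell^{2n}))\,X_\ell$ belongs to $\mathfrak g$.*

**Proof:** As $\mathfrak g$ is stable under conjugation by $SL_2(\mathbb R)$, it suffices to show that $c_0^kX\in\mathfrak g$ for all $k\geq 0$. Take $\phi(t)=t$ in (2). Since
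$$\frac{ts^k-st^k}{s-t}=\sum_{i+j=k}s^it^j-s^k-t^k,$$
the resulting element of $\mathfrak g$ is
$$Y(\mathbf c)=c(z)^2-\kappa\,c_0\,c(z),\qquad \kappa=\frac{2n+1}{n+1}>1.$$
Its first term corresponds to the constraint $B^{(0)}$ of [18]. We compute
$$Y'X=2zc^3-\kappa c_0zc^2,\qquad X'Y=2zc^3-2\kappa c_0zc^2,$$
so $[X,Y]=\kappa c_0X$. The derivative of $c_0$ along $Y$ is $(1-\kappa)c_0^2$. Therefore
$$[c_0^kX,Y]=\bigl(\kappa+k(\kappa-1)\bigr)\,c_0^{k+1}X.$$
The coefficient is positive, and the claim follows by induction. ■

We divide $\bar{\mathcal M}_{2n+1}\setminus\{0\}$ into *strata*: the level sets of $D$ in the interior, and the sets $R_r$ on which $H(\mathbf c)$ has rank $r$, for $1\le r\le n$.

It is classical [17] that the points of rank $r\le n+1$ are the sums of $r$ evaluations at pairwise nonproportional nonzero vectors, and that for $r\le n$ the summands are unique. Thus $R_r$ is parametrized bijectively by the positive measures with exactly $r$ atoms on the projective line, which form a connected manifold of dimension $2r$.

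After a rotation we can write a given point as $\mathbf c=\sum_{j=1}^r\lambda_j\delta_{t_j}$, with distinct finite $t_j$ and $\lambda_j>0$. Put $\delta'_t(p)=p'(t)$. For $r\le n$ the $2r$ functionals $\delta_{t_j},\delta'_{t_j}$ are independent. So the parametrization is an immersion, and they span the tangent space of $R_r$.

**Proposition 6** *At every nonzero $\mathbf c\in\bar{\mathcal M}_{2n+1}$, the vectors $X^\phi(\mathbf c)$ form exactly the tangent space of the stratum through $\mathbf c$.*

**Proof:** The space of fields $X^\phi$ is stable under rotations, so we may write $\mathbf c$ as above, with $r\le n+1$. Formula (2) gives
$$X^\phi(\mathbf c)=\sum_j\lambda_j^2\phi(t_j)\,\delta'_{t_j}+\sum_j\lambda_j\beta_j\,\delta_{t_j},\tag{3}$$
where
$$\beta_j=-\lambda_j\phi'(t_j)+\frac1{n+1}\sum_k\lambda_k\phi'(t_k)+2\sum_{k\ne j}\frac{\lambda_k\phi(t_k)}{t_j-t_k}.$$
By Hermite interpolation, the numbers $\phi(t_j)$ and $\phi'(t_j)$ can be prescribed arbitrarily. The vector $\beta$ depends on $(\lambda_k\phi'(t_k))_k$ through the $r\times r$ matrix $-I+\mathbf 1\mathbf 1^T/(n+1)$.

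For $r\le n$ this matrix is invertible. All coefficients in (3) are then arbitrary, and the claim follows.

For $r=n+1$ it has corank one, so the coefficient vectors in (3) fill a hyperplane of $\mathbb R^{2n+2}$. The $\delta_{t_j},\delta'_{t_j}$ now span $\mathbb R^{2n+1}$, so the $X^\phi(\mathbf c)$ form a space of dimension at least $2n$. By Proposition 4 this space is tangent to the level set of $D$, which has dimension $2n$. ■

**Theorem 1** *Let $\mathbf c^1,\dots,\mathbf c^k$ be distinct points of $\bar{\mathcal M}_{2n+1}$, and likewise $\mathbf e^1,\dots,\mathbf e^k$. The following are equivalent:*

1. *Some element of the group generated by $\Phi_1$ and the substitutions maps each $\mathbf c^i$ to $\mathbf e^i$.*
2. *Some polynomial automorphism of $\bar{\mathcal M}_{2n+1}$ maps each $\mathbf c^i$ to $\mathbf e^i$.*
3. *There is $\mu>0$ such that $\operatorname{rank}H(\mathbf e^i)=\operatorname{rank}H(\mathbf c^i)$ and $D(\mathbf e^i)=\mu D(\mathbf c^i)$ for all $i$.*

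**Proof:** Proposition 4 gives $(1)\Rightarrow(2)$.

Assume (2). By Propositions 1 and 2, the automorphism multiplies $D$ by a constant $\mu>0$, and so preserves its order of vanishing. At a point $\mathbf c$ of the cone this order is the corank of $H(\mathbf c)$: it is at least the corank in every direction, and equal to it in a positive definite direction. This proves (3).

Assume (3). Positive scalings are substitutions, so we may take $\mu=1$. We may also discard the origin. Then $\mathbf c^i$ and $\mathbf e^i$ lie in the same stratum $S_i$. For $s>0$ we have $\Phi_s(\mathbf c)=\Phi_1(s\mathbf c)/s$ and $\Phi_{-s}=\Phi_s^{-1}$. Hence the group in (1) contains the flows of all the $X_\ell$, and it remains to check the hypothesis of Lemma 1.

Let $\mathbf x^i\in S_i$ be distinct. For $i\neq j$, the expression $(\mathbf x^i-\mathbf x^j)(\ell^{2n})$ is a nonzero binary form in the coefficients of $\ell$. So for all but finitely many directions of $\ell$, the numbers $\mathbf x^i(\ell^{2n})$ are distinct. For such $\ell$ and any $i$, Proposition 5 and Lagrange interpolation give a field in $\mathfrak g$ that equals $X_\ell$ at $\mathbf x^i$ and vanishes at the other points. By Proposition 6, these values span the tangent space of $S_i$ at $\mathbf x^i$. ■

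**Corollary 1** *The cone $\bar{\mathcal M}_{2n+1}$ is polynomially homogeneous. Its polynomial automorphism group has exactly $n+2$ orbits on it, one for each rank of the Hankel matrix.*

**Remark 1** Evaluating binary forms at $(\sin\frac\theta2,\cos\frac\theta2)$ identifies $\mathcal P_{2n+1}$ linearly with the cone of nonnegative trigonometric polynomials of degree at most $n$. So the trigonometric moment cone, which is the cone of positive semidefinite Hermitian Toeplitz matrices, is also polynomially homogeneous.

## 3 Moment Cones in Several Variables

Formula (1) is specific to one variable. For a general pseudo-moment cone we use fields of higher degree, which suffice on the interior.

Given a parameter $(x,\mathbf e)\in U\times\mathbb R^m$, put $\mathbf a=\mathbf v(x)$ and $\mathbf b=\partial_{\mathbf e}\mathbf v(x)$. The matrices $P=\mathbf a\mathbf a^T$ and $Q=\mathbf a\mathbf b^T+\mathbf b\mathbf a^T$ lie in $L$.

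**Definition 3** *Let $\xi=(\partial_PD)\,Q-(\partial_QD)\,P$. An elementary field on $L$ is a field $h\xi$, where $h$ is a polynomial that is constant in the directions $P$ and $Q$.*

**Proposition 7** *Elementary fields are divergence-free, and their flows are polynomial automorphisms of $\mathcal S(\mathbf v)$ preserving $D$. If $H\in L$ is positive definite and $(x,\mathbf e)$ ranges over any nonempty open set, the vectors $\xi(H)$ span $\ker D'(H)$.*

**Proof:** It is immediate that $h\xi$ annihilates $D$ and has divergence zero. We may assume $\mathbf a\ne0$. In a basis starting with $\mathbf a$, the matrices $P$ and $Q$ are supported on the first row and column, and $\Delta=\partial_PD$ is a constant multiple of the complementary minor. So $\Delta$ is constant in both directions, and $\partial_QD$ is constant in the direction $P$. It follows by differentiation that the flow of $\xi$ is
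$$H\mapsto H+s\Delta Q-\frac{D(H+s\Delta Q)-D(H)}{\Delta}\,P,\qquad \Delta=\Delta(H).$$
This is polynomial by Taylor's formula. Replacing $s$ by $s\,h(H)$ gives the flow of $h\xi$. Since $D$ is constant on trajectories, positive definite matrices remain positive definite, and $\mathcal S(\mathbf v)$ is preserved.

Now suppose that a functional $\operatorname{tr}(R\,\cdot)$ annihilates the given vectors $\xi(H)$. Put $q=\mathbf v^TR\mathbf v$ and $p=\mathbf v^T\operatorname{adj}(H)\mathbf v\not\equiv0$. The assumption reads $p\,\partial_{\mathbf e}q-q\,\partial_{\mathbf e}p=0$ on an open set of parameters. By analyticity, $q$ is a constant multiple of $p$ on $U$. So on $L$ the functional is a multiple of $D'(H)$. ■

**Theorem 2** *Every cone $\mathcal S(\mathbf v)$ as in Definition 2 is polynomially homogeneous. More generally, a polynomial automorphism can map distinct interior points $H_1,\dots,H_k$ to distinct interior points $G_1,\dots,G_k$, in this order, if and only if the ratios $D(G_i)/D(H_i)$ are all equal.*

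**Proof:** Necessity follows from Propositions 1 and 2. For sufficiency, scale so that the ratios are $1$. We apply Lemma 1 to the elementary fields and the level sets of $D$.

As a quadratic form, every matrix in $\langle P,Q\rangle$ is divisible by the linear form $\mathbf a$. Each difference $H_i-H_j\ne0$ has at most two linear factors, up to scalars. For $x$ in a dense open set, $\mathbf v(x)$ lies on none of these finitely many lines. The $H_i$ are then distinct in $L/\langle P,Q\rangle$, so $h$ can take arbitrary values at them. Proposition 7 now gives the hypothesis of the lemma. ■

Elements of $\operatorname{PAut}_1(\mathcal S(\mathbf v))$ preserve $D$. They also preserve Lebesgue measure, since the Jacobian determinant of a polynomial automorphism is constant. The family $g_\tau$ joins each of them to the identity. For $N\geq3$, these are the only restrictions up to approximation.

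**Theorem 3** *Let $N\ge3$. Let $\Psi_s$, $0\le s\le1$, be a smooth family of diffeomorphisms of the interior of $\mathcal S(\mathbf v)$ that preserve $D$ and Lebesgue measure, with $\Psi_0=\mathrm{id}$. Then $\Psi_1$ is a limit of elements of $\operatorname{PAut}_1(\mathcal S(\mathbf v))$, uniformly on compact subsets of the interior.*

**Proof:** Call a smooth field on the interior *admissible* if it is divergence-free and annihilates $D$. We first show that on compact sets every admissible field $Z$ is a $C^1$ limit of sums of brackets of elementary fields.

The map $H\mapsto(D(H),H/\operatorname{tr}H)$ identifies the interior with $(0,\infty)\times B$, where $B$ is convex of dimension at least two. Write the volume form as $dD\wedge\sigma$, with $\sigma$ a volume form on $B$ depending on $D$. The form $\iota_Z\sigma$ is closed on each level set. By the Poincaré lemma with a parameter,
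$$\iota_Z\sigma=d_B(\iota_\Pi\sigma)$$
for a smooth bivector field $\Pi$ tangent to the level sets. This equation defines a first-order linear operator $\Pi\mapsto Z$. For admissible $\eta,\zeta$, Cartan's formulas give $\iota_{[\eta,\zeta]}\sigma=d_B(\iota_\eta\iota_\zeta\sigma)$ (see [11], Proposition 3.1). So, up to a sign convention, the operator sends $\eta\wedge\zeta$ to $[\eta,\zeta]$.

Since $N\ge3$, there are nonempty open sets of parameters $(x,\mathbf e)$ and $(\tilde x,\tilde{\mathbf e})$ on which $\mathbf a,\mathbf b,\tilde{\mathbf a}$ are always independent. By Proposition 7, the corresponding $\xi\wedge\tilde\xi$ span $\Lambda^2\ker D'$ at every interior point. Using a partition of unity, we write $\Pi$ near a compact set as a finite combination of them with smooth coefficients. We approximate these coefficients in $C^2$ by polynomials.

The range of a nonzero matrix in $\langle\tilde P,\tilde Q\rangle$ contains $\tilde{\mathbf a}$, so $\langle P,Q\rangle\cap\langle\tilde P,\tilde Q\rangle=0$. Every linear function on $L$ is thus the sum of one vanishing on the first space and one vanishing on the second. Hence every polynomial is a sum of products $h\tilde h$ with $h\xi$ and $\tilde h\tilde\xi$ elementary. Therefore $Z$ is approximated by sums of brackets $[h\xi,\tilde h\tilde\xi]$.

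The family $\Psi_s$ is the flow of a time-dependent admissible field. Freeze this field on short time intervals, and replace each frozen field by a sum of brackets as above. By Gronwall's inequality, the resulting change in $\Psi_1$ on a given compact set is arbitrarily small. By the product formulas for flows of sums and brackets ([5], §4.8), the flow of each sum is a locally uniform limit of compositions of elementary flows. These belong to $\operatorname{PAut}_1(\mathcal S(\mathbf v))$, because $\xi$ is homogeneous of degree $N-1\ge2$. ■

For the true moment cone the answer is different.

**Theorem 4** *For $m\geq2$, the moment cone $\mathcal M_{m,2n}$ is polynomially homogeneous if and only if $m=2$, $n=1$ or $(m,n)=(3,2)$.*

**Proof:** In the listed cases $\mathcal M=\mathcal M_{m,2n}$ equals $\Sigma^*=\Sigma^*_{m,2n}$, and Theorem 2 applies. Otherwise $m\ge3$ and $\mathcal M\ne\Sigma^*$. We construct a nonconstant invariant.

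First we show that $D$ is a boundary polynomial of $\mathcal M$. For $0\ne q\in F_{m,n}$ let $V_q=(qF_{m,n})^\perp$. These spaces form an analytic vector bundle over the connected set $F_{m,n}\setminus\{0\}$, and their union is the real zero set of $D$.

The nonsingular forms $q$ that change sign make up a nonempty open set, and they are irreducible because $m\ge3$. For such $q$, every form vanishing on the real zeros of $q$ is divisible by $q$ ([4], Theorem 4.5.1). So the $\delta_x$ with $q(x)=0$ span $V_q$. Their nonnegative combinations annihilate $q^2$ and hence lie in $\partial\mathcal M$. A polynomial vanishing on $\partial\mathcal M$ therefore vanishes on these $V_q$, and by analytic continuation on all $V_q$. It then vanishes on $\partial\Sigma^*$, so it is divisible by $D$.

Since $\mathcal M\ne\Sigma^*$, some boundary point of $\mathcal M$ is interior to $\Sigma^*$, and there $D\ne0$. Thus $\mathcal M$ has other boundary polynomials. Let $E$ be their product, and put
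$$\psi=|E|^{\deg D}/D^{\deg E}.$$
This function is nonconstant on the interior, as $D$ and $E$ are coprime. By Proposition 1, it is invariant under $\operatorname{PAut}_1(\mathcal M)$.

By Proposition 3, every linear automorphism is a substitution $A$. It multiplies $D$ by a constant, and hence also $E$. For $f=D$ or $f=E$, this constant is a character of $GL_m(\mathbb R)$, necessarily trivial on $SL_m(\mathbb R)$. Scalar matrices show that its absolute value is $|\det A|^{2n\deg f/m}$. So $\psi$ is invariant under $\operatorname{Aut}(\mathcal M)$ too, and therefore under $\operatorname{PAut}(\mathcal M)$. ■

## 4 Positive Polynomials and Sums of Squares

The cone $\mathcal P_{2n+1}$ has nonlinear automorphisms, such as $p(t)\mapsto p(t+p_{2n})$. We show that they never enlarge an orbit. For a form $p$, let $T_p$ be the linear map sending an $m\times m$ matrix $B$ to the form $\nabla p(x)^TBx$. Its image is the tangent space of the orbit of $p$ under substitutions.

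**Lemma 2** *Let $p_\tau$ be a complex form of degree $2n\ge4$ that depends polynomially on $\tau$ and is nonsingular for every $\tau\in\mathbb C$. Then $\partial_\tau p_\tau$ lies in the image of $T_{p_\tau}$.*

**Proof:** For $m=2$, the roots are holomorphic maps $\mathbb C\to\mathbb P^1$ that never meet. Their cross-ratios omit $0,1,\infty$ and are constant by Picard's theorem. So $p_\tau$ stays in one $GL_2(\mathbb C)$-orbit.

For $m\ge3$ we use two standard theorems. First, the period map of a smooth projective family parametrized by the complex line is constant ([9], §9). Second, for nonsingular forms of degree at least four in at least three variables, the kernel of the differential of the period map at $p$ is the image of $T_p$. This is Griffiths' infinitesimal Torelli theorem ([22], Ch. 6). Applying both to the family $\{p_\tau=0\}$ proves the lemma. ■

**Theorem 5** *Let $m,n\ge2$, and let $\mathcal K$ be $\mathcal P_{m,2n}$ or $\Sigma_{m,2n}$. Then $\operatorname{PAut}(\mathcal K)$ and $\operatorname{Aut}(\mathcal K)$ have the same orbits on $F_{m,2n}$, and $\mathcal K$ is not polynomially homogeneous.*

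**Proof:** By Proposition 1 it suffices to consider $g\in\operatorname{PAut}_1(\mathcal K)$. By Propositions 1 and 3, every $g_\tau$ preserves the discriminant. Lemma 2 shows that the polynomial field $Z_\tau=(\partial_\tau g_\tau)\circ g_\tau^{-1}$ satisfies $Z_\tau(p)\in\operatorname{im}T_p$ for all nonsingular complex $p$.

The map $T_p$ is injective exactly when the partial derivatives of $p$ satisfy no nontrivial relation $\sum_i\ell_i\partial_ip=0$ with linear forms $\ell_i$. This holds for nonsingular $p$, whose partial derivatives form a regular sequence of degree at least three. It also holds for the singular form
$$x_1^2(x_1^{2n-2}+x_2^{2n-2})+x_3^{2n}+\dots+x_m^{2n}.$$
Indeed, comparing monomials gives $\ell_i=0$ for $i\ge3$, and the first two derivatives, divided by $x_1$, are coprime of degree $2n-2\ge2$. So $T_p$ fails to be injective only on a proper subvariety of the irreducible discriminant hypersurface, which has codimension at least two.

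Off this subvariety, continuity gives $Z_\tau(p)=T_p(B(\tau,p))$ for a unique matrix $B(\tau,p)$, and $B$ is a regular function. It extends across codimension two to a polynomial, which is real by uniqueness. The identity then holds everywhere.

Now let $p$ be any real form, and solve $\dot A=A\,B(\tau,g_\tau(p))$ with $A(0)=I$. Both $g_\tau(p)$ and $p\circ A(\tau)$ solve the linear equation $\dot q=T_q(B(\tau,g_\tau(p)))$ with initial value $p$. Hence $g(p)=p\circ A(1)$ with $A(1)\in GL_m(\mathbb R)$, which proves the first claim.

By Proposition 3, the orbits have dimension at most $m^2<\binom{m+3}4\le\dim F_{m,2n}$. So none is open. ■

**Corollary 2** *For $n\ge2$ the cone $\bar{\mathcal M}_{2n+1}$ is polynomially homogeneous and its dual $\mathcal P_{2n+1}$ is not.*

## 5 Polynomials on a Finite Interval

For $a<b$, let $\mathcal P^{[a,b]}_{n+1}$ be the cone of polynomials of degree at most $n$ that are nonnegative on $[a,b]$, and let $\mathcal M^{[a,b]}_{n+1}$ be its dual. Here even the moment cone is rigid.

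**Theorem 6** *Every polynomial automorphism of $\mathcal P^{[a,b]}_{n+1}$ or of $\mathcal M^{[a,b]}_{n+1}$ is linear. For $n\ge2$ neither cone is polynomially homogeneous.*

**Proof:** The linear map $p(t)\mapsto(1+t)^np\bigl(\frac{a+bt}{1+t}\bigr)$ lets us replace $[a,b]$ by $[0,\infty)$. By Proposition 1, we must show that any $g$ in $\operatorname{PAut}_1$ of either cone is the identity.

**Case 1** *The cone of polynomials.* The coefficients $p_0$ and $p_n$ are boundary polynomials. For $n\ge2$ so is the discriminant, as shown by the polynomials $(t-t_1)^2q(t)$ where $t_1$ and the coefficients of $q$ are positive.

For generic $\mathbf p$, the polynomial $g_\tau(\mathbf p)$ therefore has simple roots and fixed nonzero leading and constant coefficients, for all $\tau\in\mathbb C$. Its roots are entire functions of $\tau$ of polynomial growth, hence polynomials. Their product is a nonzero constant, so each is constant. Thus $g_\tau(\mathbf p)=\mathbf p$.

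**Case 2** *The moment cone.* For $k=2r+\varepsilon$ with $\varepsilon\in\{0,1\}$, let $H_k=(c_{i+j+\varepsilon})_{i,j=0}^r$ and $\Delta_k=\det H_k$. Put $\Delta_{-2}=\Delta_{-1}=1$. A polynomial of degree at most $n$ is nonnegative on $[0,\infty)$ exactly when it equals $\sigma_0+t\sigma_1$, with sums of squares $\sigma_i$ and both terms of degree at most $n$. So the moment cone is defined by $H_{n-1},H_n\succeq0$, and its interior by $\Delta_0,\dots,\Delta_n>0$.

The polynomial $\Delta_k$ depends only on $c_0,\dots,c_k$, and $\partial\Delta_k/\partial c_k=\Delta_{k-2}$. Hence $\Delta_0,\dots,\Delta_n$ are coordinates on the set where $\Delta_0,\dots,\Delta_{n-2}>0$, and the last two take arbitrary real values there. It follows that $\Delta_{n-1}$ and $\Delta_n$ each vanish on an $n$-dimensional piece of the boundary. They are irreducible by Proposition 2, so every $g_\tau$ preserves them. Moreover, the triangular matrix $\Lambda=\bigl(\Delta_k^{-1}\,\partial\Delta_k/\partial c_j\bigr)_{k,j}$ satisfies
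$$\det\Lambda=\prod_{k=0}^n\frac{\Delta_{k-2}}{\Delta_k}=\frac1{\Delta_{n-1}\Delta_n}.$$

Let $J$ be the Jacobian matrix $g'_\tau(\mathbf c)$ with one column replaced by $\partial_\tau g_\tau(\mathbf c)$. The entries of $\Lambda(g_\tau(\mathbf c))J$ are logarithmic derivatives of the nonzero polynomials $u_k(\tau,\mathbf c)=\Delta_k(g_\tau(\mathbf c))$. They are taken with respect to $\tau$ in one column, and with respect to the $c_j$ in the others.

Fix a generic $\mathbf c$, so that no leading coefficient in $\tau$ of a $u_k$ vanishes, and let $\tau\to\infty$. The distinguished column tends to zero and the others stay bounded. Hence
$$\frac{\det J}{\Delta_{n-1}(\mathbf c)\Delta_n(\mathbf c)}=\det\bigl(\Lambda(g_\tau(\mathbf c))J\bigr)\longrightarrow0.$$
As $\det J$ is a polynomial, it vanishes identically. This holds for every choice of column, so Cramer's rule gives $\partial_\tau g_\tau=0$. Thus $g=g_0=\mathrm{id}$.

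Finally, these cones have exactly two independent bilinear constraints [19]. Their linear automorphism groups are therefore two-dimensional [8], and cannot be transitive on the interior when $n\ge2$. ■

## Appendix: Polynomial Automorphisms of the Koecher Cones

The appendix of [18] considers the cones
$$\mathcal K_\rho=\{(u,v,w):\ u,v\ge0,\ |w|\le u^\rho v^{1-\rho}\},$$
which are linearly isomorphic to their duals. By symmetry we may assume $0<\rho\le\frac12$.

**Proposition 8** *Let $\rho=a/k\le\frac12$ be a positive rational number in lowest terms. Then $\mathcal K_\rho$ is polynomially homogeneous if and only if $a=1$ and $k$ is even. In all other cases its polynomial automorphisms are linear.*

**Proof:** Put $b=k-a$ and $f=u^av^b-w^k$. This is irreducible, and is a boundary polynomial.

Suppose that $a=1$ and $k$ is even. The interior is $\{v>0,\ f>0\}$, with coordinates $v,f,w$. Diagonal automorphisms rescale $v$ and $f$ independently. The polynomial automorphisms
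$$(u,v,w)\mapsto\Bigl(u+\frac{(w+sv^b)^k-w^k}{v^b},\ v,\ w+sv^b\Bigr)$$
fix $v$ and $f$ and move $w$ arbitrarily. So the cone is polynomially homogeneous.

In the other cases let $g\in\operatorname{PAut}_1(\mathcal K_\rho)$. Write the image of a generic point under $g_\tau$ as $(u(\tau),v(\tau),w(\tau))$. Then $u^av^b-w^k$ is a nonzero constant. We claim that $w$ is constant.

If $k$ is odd, then $u^av^b+w^k$ is also a boundary polynomial, and the claim follows. If $k$ is even, then $b\ge a\ge3$. Suppose that $e=k\deg w=a\deg u+b\deg v$ is positive. By the Mason–Stothers theorem, $e$ is less than the number of distinct roots of $uvw$. That number is at most $e/3+e/k<e$, a contradiction.

So $w$ is constant, and then $u$ and $v$ are constant too. Hence $g=\mathrm{id}$, and all polynomial automorphisms are linear. The only homogeneous cones in $\mathbb R^3$ are the simplicial and the second-order cones. Neither has a boundary polynomial of degree $k\ge3$, so $\mathcal K_\rho$ is not polynomially homogeneous. ■

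## References

[1] Agrachev, A. and Yu. Sachkov. 2004. Control Theory from the Geometric Viewpoint. Springer, Berlin.

[2] Arzhantsev, I., H. Flenner, S. Kaliman, F. Kutzschebauch and M. Zaidenberg. 2013. Flexible varieties and automorphism groups, Duke Math. J. 162, 767–823.

[3] Arzhantsev, I., K. Kuyumzhiyan and M. Zaidenberg. 2019. Infinite transitivity, finite generation, and Demazure roots, Adv. Math. 351, 1–32.

[4] Bochnak, J., M. Coste and M.-F. Roy. 1998. Real Algebraic Geometry. Springer, Berlin.

[5] Forstnerič, F. 2017. Stein Manifolds and Holomorphic Mappings, 2nd ed. Springer, Cham.

[6] French, C. 2007. Transformations preserving the Hankel transform, J. Integer Seq. 10, Article 07.7.3.

[7] Gelfand, I.M., M.M. Kapranov and A.V. Zelevinsky. 1994. Discriminants, Resultants, and Multidimensional Determinants. Birkhäuser, Boston.

[8] Gowda, M.S. and J. Tao. 2014. On the bilinearity rank of a proper cone and Lyapunov-like transformations, Math. Programming 147, 155–170.

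[9] Griffiths, P. and W. Schmid. 1969. Locally homogeneous complex manifolds, Acta Math. 123, 253–302.

[10] Ito, M. and B.F. Lourenço. 2022. Automorphisms of rank-one generated hyperbolicity cones and their derivative relaxations, arXiv:2207.11986.

[11] Kaliman, S. and F. Kutzschebauch. 2012. On algebraic volume density property, arXiv:1201.4769.

[12] Kaliman, S. and M. Zaidenberg. 1999. Affine modifications and affine hypersurfaces with a very transitive automorphism group, Transform. Groups 4, 53–95.

[13] Layman, J.W. 2001. The Hankel transform and some of its properties, J. Integer Seq. 4, Article 01.1.5.

[14] Lin, V. 2004. Configuration spaces of $\mathbb C$ and $\mathbb{CP}^1$: some analytic properties, arXiv:math/0403120.

[15] Michałek, M., A. Perepechko and H. Süß. 2016. Flexible affine cones and flexible coverings, arXiv:1612.01144.

[16] Nesterov, Y. 2000. Squared functional systems and optimization problems, in High Performance Optimization, Kluwer, 405–440.

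[17] Reznick, B. 1992. Sums of even powers of real linear forms, Mem. Amer. Math. Soc. 96, no. 463.

[18] Rudolf, G., N. Noyan and F. Alizadeh. 2005. Optimality constraints for the cone of positive polynomials, RUTCOR Research Report RRR 1-2005.

[19] Rudolf, G., N. Noyan, D. Papp and F. Alizadeh. 2011. Bilinear optimality constraints for the cone of positive polynomials, Math. Programming 129, 5–31.

[20] Sinn, R. 2015. Algebraic boundaries of convex semi-algebraic sets, Res. Math. Sci. 2, Article 3.

[21] Vinberg, E.B. 1963. The theory of convex homogeneous cones, Trans. Moscow Math. Soc. 12, 340–403.

[22] Voisin, C. 2003. Hodge Theory and Complex Algebraic Geometry II. Cambridge University Press.
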